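\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{partI}{Theorem 1 (Part I)}
\newtheorem*{partII}{Theorem 1 (Part II)}
\newtheorem*{partIII}{Theorem 1 (Part III)}
\newtheorem*{partIV}{Theorem 1 (Part IV)}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\artanh}{artanh}

\title{Last-iterate Convergence for Supermodular Games Under\\ Exponential Weights with Arbitrary Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the deterministic, discrete-time exponential weights dynamic with constant step sizes. Wang, Acharya, Lakshmikanthan, Ziani and Muthukumar proved that its last iterate converges in symmetric $2\times2$ games when the players share a suitable step size. We prove convergence in every finite supermodular game without payoff ties, with any number of players and actions and with arbitrarily large, unequal step sizes. The iterates converge exponentially fast to a pure Nash equilibrium unless the initialization lies on one of at most $h$ Lipschitz hypersurfaces, where $h$ is the length of the longest chain of pure equilibria. The burn-in time is polynomial in the inverse distance to these hypersurfaces. With ties, convergence can fail on an open set of initializations.

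For every $2\times2$ game, with or without symmetry or ties, we also determine exactly which pairs of step sizes give convergence from all interior initializations. We apply the results to competition among many heterogeneous lenders.
\end{abstract}

\section{Introduction}

When several agents learn at once, each one changes the problem that the others are trying to solve. A basic question is whether their strategies nevertheless settle at a Nash equilibrium (NE). Regret bounds concern averages over time and do not answer it. For exponential weights (EW) with a constant step size the answer is often negative. The iterates move away from interior equilibria of zero-sum games~\cite{BP}, and large steps produce chaos even in $2\times2$ congestion games~\cite{PPP,CFMP}.

Wang et al.~\cite{W} obtained a positive answer for symmetric $2\times2$ games. Such a game is described by two payoff differences $\epsilon_1,\epsilon_2$. Their main theorem gives convergence from every non-degenerate initialization if the players use a common step size $\eta<8/(|\epsilon_1|+|\epsilon_2|)$. For some games and initializations it needs no bound on $\eta$ and gives an exponential rate. They ask about games with more actions, about unequal step sizes, and about rates in the remaining cases.

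Symmetry alone cannot support an extension to more actions, since Rock--Paper--Scissors is symmetric. We use a different property. Once the actions are suitably ordered, every symmetric $2\times2$ game is \emph{supermodular}: higher actions of the opponents make one's own higher actions more attractive. We show that this property leads to convergence in games of any size.

\paragraph{Our contributions:}
\begin{itemize}
\item In every finite supermodular game without ties, and for all step sizes, EW converges to a pure NE from every initialization outside finitely many Lipschitz hypersurfaces (Theorem~1, Part~I). Our bound on their number is attained. Convergence is exponential after a polynomial burn-in (Part~II).
\item For all $2\times2$ games we give a necessary and sufficient condition for convergence from \emph{every} interior initialization (Part~III). In the cases where \cite{W} restricts the step size, the condition is $\sqrt{\eta_1\eta_2}\le 2/|\epsilon_1|+2/|\epsilon_2|$.
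\item We construct a supermodular game with ties in which EW fails to converge from an open set of initializations (Part~IV).
\end{itemize}
Section~\ref{sec:prelim} describes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:app} applies them. Earlier work is discussed in Section~\ref{sec:rel}. Full proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Finite supermodular games:}
There are $N$ players. Player $i$ has the ordered action set $S_i=\{1,\dots,m_i\}$, with $m_i\ge2$, and a utility $u_i$ on $S=\prod_iS_i$. Pure profiles are ordered coordinatewise, and $m=\sum_im_i$. In a mixed profile $p$, player $i$ plays $k$ with probability $p_{i,k}$. We call $p$ \emph{interior} if all these probabilities are positive. Functions on $S$ are extended to mixed profiles by taking expectations.

\begin{definition}
The game is \emph{supermodular} if $u_i(l,a_{-i})-u_i(k,a_{-i})$ is nondecreasing in $a_{-i}$ for all $i$ and $k<l$. It has \emph{no ties} if none of these differences vanishes at a pure profile $a_{-i}$.
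\end{definition}

In a $2\times2$ game, let $\epsilon_{i,k}$ be player $i$'s utility from action $1$ minus her utility from action $2$ when the opponent plays $k$. The symmetric games of~\cite{W} have $\epsilon_{1,k}=\epsilon_{2,k}=\epsilon_k$. They are supermodular if $\epsilon_1\ge\epsilon_2$, and otherwise become so when one player's order is reversed. They have no ties exactly when $\epsilon_1\epsilon_2\ne0$.

\paragraph{Landscape of pure equilibria:}
A finite supermodular game has a least and a greatest pure NE~\cite{Top}. Its \emph{height} $h$ is the largest integer for which there is a chain $a^0<a^1<\dots<a^h$ of distinct pure NEs. Thus $h\le m-N$, and $h=0$ exactly when the pure NE is unique.

\section{Last-iterate Convergence of Exponential Weights}\label{sec:main}

Each player $i$ has her own step size $\eta_i>0$. Starting from an interior profile $p^{(0)}=p$, all players update simultaneously:
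\begin{equation}\tag{EW}
p^{(t+1)}_{i,k}\ \propto\ p^{(t)}_{i,k}\exp\bigl(\eta_i\,u_i(k,p^{(t)}_{-i})\bigr).
\end{equation}
A \emph{comparison} is a triple $\alpha=(i,k,l)$ with $k<l$ in $S_i$. We write
\[
x_\alpha(p)=\ln\frac{p_{i,l}}{p_{i,k}},\qquad
\Delta_\alpha(a)=\eta_i\bigl[u_i(l,a_{-i})-u_i(k,a_{-i})\bigr],\qquad
\gamma=\min_{\alpha,\;a\in S}|\Delta_\alpha(a)|.
\]
The log-ratios $x(p)$ identify the interior profiles with a vector space of dimension $m-N$, which we equip with the norm $\|x\|=\max_\alpha|x_\alpha|$. For $s\in\R$, the \emph{tilt} $p[s]$ is defined by $p[s]_{i,k}\propto p_{i,k}e^{sk}$. The tilts of $p$ form a line in this space, and all these lines are parallel.

\begin{assu}\label{as}
The game is supermodular and has no ties.
\end{assu}

Adding a generic bonus to each action preserves supermodularity and removes all ties.

\subsection{Main result: convergence of the last iterate}

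Table~\ref{tab} summarizes the four parts of Theorem~1. Let $E$ be the set of interior initializations from which EW does \emph{not} converge to a pure NE.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Game & Initialization & Step sizes & Result\\\hline
Supermodular, no ties & Off $\le h$ hypersurfaces & Any & Pure NE, exponential rate (I, II)\\
$2\times2$, some $\epsilon_{i,1}\epsilon_{i,2}\ge0$ & Any & Any & Convergence to a NE (III)\\
Other $2\times2$ & Any & $0<\mu\le4$ & Convergence to a NE (III)\\
Other $2\times2$ & Some & $\mu<0$ or $\mu>4$ & No convergence (III)\\
A supermodular game with ties & An open set & $\eta_i=1$ & No convergence (IV)\\\hline
\end{tabular}
\caption{Overview of Theorem 1. The parameter $\mu$ is defined in Part III.}\label{tab}
\end{table}

\begin{partI}
Suppose Assumption~\ref{as} holds, and let $\eta_1,\dots,\eta_N>0$ be arbitrary. There are real functions $s_1,\dots,s_h$ of the interior profile $p$, each $1$-Lipschitz in $x(p)$, such that
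\[
p[s]\in E\iff s\in\{s_1(p),\dots,s_h(p)\}.
\]
Thus $E$ is a union of at most $h$ Lipschitz hypersurfaces, and EW converges to a pure NE from an open set of initializations of full measure.
\end{partI}

The number $h$ cannot be lowered. Take $h$ independent copies of the $2\times2$ game that pays $1$ for matching and $0$ otherwise, and start both players of copy $r$ at log-ratio $-r$. This game has height $h$, and $p[s]\in E$ for $s=1,\dots,h$.

Next, we give a non-asymptotic rate for every initialization outside $E$.

\begin{partII}
In the setting of Part~I there is a constant $C$, depending only on the game and the step sizes, with the following property. Let $p\notin E$ have limit $a$, and put $\delta=\min\{1,|s_1(p)|,\dots,|s_h(p)|\}$. Then
\[
p^{(t)}_{i,k}\le e^{-\gamma t/4}\qquad\text{for all $i$, all $k\ne a_i$ and all } t\ge\Bigl(\frac{2+\|x(p)\|}{\delta}\Bigr)^{C}.
\]
\end{partII}

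If an arbitrary initialization is tilted by a uniform $s\in[-1,1]$, then $\delta\ge\delta_0$ with probability at least $1-h\delta_0$, for any $\delta_0\le1$. For symmetric $2\times2$ games, Part~II supplies a rate in row r4 of \cite[Table~3]{W}. In row r7 it supplies a rate and removes the step size restriction, except on one curve.

For $2\times2$ games we can also decide what happens on $E$, and we need neither half of Assumption~\ref{as}.

\begin{partIII}
Consider any $2\times2$ game and any $\eta_1,\eta_2>0$.
\begin{itemize}
\item[(a)] If $\epsilon_{i,1}\epsilon_{i,2}\ge0$ for some $i$, then EW converges to a NE from every interior initialization. The rate is exponential whenever some player is not indifferent at the limit.
\end{itemize}
Otherwise there is a unique interior NE $p^*$. Put $\displaystyle\mu=\prod_{i=1}^2\frac{\eta_i\,\epsilon_{i,1}\epsilon_{i,2}}{\epsilon_{i,2}-\epsilon_{i,1}}\neq0$.
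\begin{itemize}
\item[(b)] If $0<\mu\le4$, then EW converges from every interior initialization: to $p^*$ on the curve $E$, and to a pure NE elsewhere. If $\mu<4$, every orbit converges at an exponential rate.
\item[(c)] If $\mu>4$, then EW has an interior orbit of least period two.
\item[(d)] If $\mu<0$, then EW converges from no interior initialization other than $p^*$.
\end{itemize}
\end{partIII}

For a symmetric game with $\epsilon_1\epsilon_2<0$, convergence from all interior initializations therefore holds if and only if
\[
\sqrt{\eta_1\eta_2}\le\frac2{|\epsilon_1|}+\frac2{|\epsilon_2|}.
\]
The right side exceeds the bound $8/(|\epsilon_1|+|\epsilon_2|)$ of~\cite{W} whenever $|\epsilon_1|\ne|\epsilon_2|$, and their ratio is unbounded. Case (d) is essentially due to~\cite{BP} and is included to complete the classification.

Finally, although ties do not obstruct convergence in $2\times2$ games, they can in larger ones.

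\begin{partIV}
There is a supermodular game with ties, with twelve players and two actions each, in which EW with unit step sizes fails to converge from a nonempty open set of initializations.
\end{partIV}

\paragraph{Reconciliation with results showing chaos:}
The two-player congestion games in which \cite{PPP,CFMP} find chaos satisfy Assumption~\ref{as} after relabeling. Their chaotic orbits lie on the diagonal, which is the set $E$ for those games. Part~I shows that under Assumption~\ref{as} cycles and chaos are always confined to finitely many hypersurfaces, however large the steps are.

\subsection{Proof sketch of Theorem 1}

\paragraph{Parts I and II:}
The key statement is Proposition~\ref{prop}: for any $\delta>0$, some pure NE eventually lies between the orbits of $p$ and $p[\delta]$. Each point of $E$ on a line of tilts then forces a strict step in a chain of pure NEs, so there are at most $h$ such points. The proposition is proved in three stages.
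\begin{enumerate}
\item A log-ratio can be near zero at a late time only if another one was near zero at a comparable earlier time. Following these dependencies backwards shows that the initial tilt is amplified polynomially. Hence the likely actions of the upper orbit at time $t$ are at least those of the lower orbit at time $\tau$, provided $t$ and $\tau$ are large and close.
\item We compare the lower orbit with an accelerated copy of the upper orbit, raising the acceleration at carefully chosen times. This extends the ordering to all pairs of times in a window $[T_1,\Lambda T_1]$, for a large constant $\Lambda$.
\item On such a window, best response maps a box of profiles lying between the two orbits into itself. The box contains a pure NE, which neither orbit can cross afterwards.
\end{enumerate}

\paragraph{Parts III and IV:}
In a $2\times2$ coordination game, $E$ is an invariant curve. The dynamic on it is one-dimensional, so convergence reduces to excluding orbits of period two, whose equations are explicit. In the counterexample, a tie lets a player freeze at a tiny probability and act as a slow timer. An upward and a downward signal then travel around a ring of such timers without ever meeting.

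\section{Applications to competition between lenders}\label{sec:app}

Wang et al.~\cite{W} model mortgage competition between two identical banks with two policies each. Part~III covers the same model when the banks have different utilities and step sizes. Parts~I and~II apply to larger markets, as in the following standard model of differentiated price competition.

\paragraph{Many banks and many interest rates:}
Bank $i$ has funding cost $c_i$ and chooses a rate $r_i$ from a finite grid. Its utility is
\[
u_i=(r_i-c_i)\Bigl(d_i-b_ir_i+\sum_{j\ne i}w_{ij}r_j\Bigr),\qquad w_{ij}\ge0 .
\]
Raising the rate from $r$ to $r'$ changes the utility by $(r'-r)\bigl(d_i+b_ic_i-b_i(r+r')+\sum_jw_{ij}r_j\bigr)$. This is nondecreasing in the rivals' rates, and it never vanishes on the grid unless $d_i$ takes one of finitely many values. Outside these values, banks running EW at any step sizes converge exponentially fast to a pure equilibrium from almost every initialization.

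\section{Related work}\label{sec:rel}

\paragraph{General results for supermodular games and monotone systems:}
Milgrom and Roberts~\cite{MR} showed that adaptive learning eventually stays between the extreme equilibria, which yields convergence when these coincide. Hirsch~\cite{H} proved generic convergence theorems for strongly monotone flows. Monotone methods were applied to stochastic fictitious play in~\cite{HS,BF}, where the steps vanish and the limits are perturbed equilibria. We take from this theory the idea of counting exceptional points along ordered lines, and the description of basin boundaries as Lipschitz hypersurfaces~\cite{H,Tak}. Its theorems do not give Part~I. For smooth strongly monotone maps, generic precompact orbits are only guaranteed to approach \emph{cycles}~\cite{PT}. Moreover, EW need not be strongly monotone, and its log-ratios are typically unbounded.

\paragraph{Oscillation and chaos:}
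Divergence in zero-sum games is proved in~\cite{BP}, and chaos at large step sizes in~\cite{PPP,CFMP}. For symmetric $2\times2$ congestion games with a common step size, Chotibut et al.~\cite{CFMP} prove convergence off the diagonal. On the diagonal they show that periodic orbits average to the equilibrium, and they find the convergence threshold for $|\epsilon_1|=|\epsilon_2|$ through a period-two criterion for interval maps. We use both ideas in Part~III. The restriction of Part~III(b) to that diagonal is Conjecture~3.10 in the arXiv version of their paper. We make no priority claim for this one-dimensional case. Without symmetry or with unequal step sizes there is no invariant diagonal, and Part~I provides its replacement.

\paragraph{Positive results for specific dynamics:}
The closest results are those of~\cite{W} and~\cite{CFMP}. The observation that the gap between ordered log-ratios cannot shrink appears in \cite[Lemma~2]{W}, and our Lemma~\ref{lem:order} is a version of it for two orbits. Local exponential convergence to strict equilibria is known~\cite{CHM}, and our Lemma~\ref{lem:trap} is a one-sided form of that argument. D'Andrea, Gensbittel and Renault~\cite{DGR} prove convergence in strong coordination games for the stochastic version of EW, in which players respond to sampled actions. Hadiji and Sachs~\cite{HaS} study unequal step sizes for optimistic EW, and Hirota~\cite{Hi} gives payoff conditions for convergence of the continuous-time replicator dynamic. These last three works concern dynamics different from ours.

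\section{Discussion}

The convergence of EW in symmetric $2\times2$ games extends, outside finitely many hypersurfaces, to all supermodular games without ties and all step sizes. The exponent $C$ produced by our proof is very large and grows with the game, so Part~II is not a bound polynomial in the size of the game. We do not know the best exponent. We also leave open whether ties can be allowed when there are only two players, or when all payoff differences are strictly increasing.

\appendix

\section{Notation and Preliminaries for proofs}\label{app:A}

Assumption~\ref{as} is in force in Appendices~\ref{app:A}--\ref{app:C}. A \emph{constant} depends only on the game and the step sizes. Let $n$ be the number of comparisons, and put
\[
M=\max\Bigl\{1,\max_{\alpha,a}|\Delta_\alpha(a)|\Bigr\},\qquad K=\lceil32M/\gamma\rceil .
\]
Writing $x_\alpha(t)=x_\alpha(p^{(t)})$, the dynamic becomes
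\begin{equation}\label{eq:upd}
x_\alpha(t+1)=x_\alpha(t)+\Delta_\alpha(p^{(t)}).
\end{equation}
In particular $|x_\alpha(t)|\le2Mt$ for $t\ge\|x(0)\|$. Reversing the order of every action set preserves Assumption~\ref{as}, so each one-sided statement below has a mirror image.

We use two elementary estimates. First, let $\sigma\ge\max\{1,\|x(0)\|\}$ and $t\ge K\sigma/2$ be integers. Then
\begin{equation}\label{eq:drift}
\Delta_\alpha(p^{(\tau)})\le-\tfrac\gamma2\ \text{ for all }\sigma\le\tau<t
\quad\Longrightarrow\quad
x_\alpha(t)\le2M\sigma-\tfrac\gamma2(t-\sigma)<-\tfrac{\gamma t}4 .
\end{equation}
Second, for a pure profile $a$, monotonicity of $\Delta_\alpha$ and a union bound give
\begin{equation}\label{eq:tail}
p_{i,l}\le\xi\ \text{ for all $i$ and all }l>a_i
\quad\Longrightarrow\quad
\Delta_\alpha(p)\le\Delta_\alpha(a)+2Mm\xi\ \text{ for all }\alpha .
\end{equation}

\begin{lemma}\label{lem:order}
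For any $F:S\to\R$ and any smooth path $s\mapsto p$ of interior profiles,
\begin{equation}\label{eq:der}
\frac{d}{ds}F(p)=\sum_{\beta=(j,k,l)}p_{j,k}\,p_{j,l}\,\bigl[F(l,p_{-j})-F(k,p_{-j})\bigr]\frac{dx_\beta}{ds}.
\end{equation}
If $x(p)\le x(q)$ coordinatewise, then $F(p)\le F(q)$ for every nondecreasing $F$, and $x(q^{(t)})-x(p^{(t)})$ is nonnegative and nondecreasing in $t$.
\end{lemma}
\begin{proof}
We have $\frac{d}{ds}p_{j,l}=\sum_kp_{j,k}p_{j,l}\frac d{ds}\ln(p_{j,l}/p_{j,k})$. Grouping terms by pairs of actions gives~\eqref{eq:der}. Applying it along the segment from $x(p)$ to $x(q)$ gives $F(p)\le F(q)$. The last claim follows by induction from~\eqref{eq:upd}, with $F=\Delta_\alpha$.
\end{proof}

\begin{lemma}\label{lem:trap}
Let $a$ be a pure NE. Suppose that in some round $x_\alpha\le-\ln(4Mm/\gamma)$ for all comparisons of the form $\alpha=(i,a_i,l)$. From then on, each of these log-ratios decreases by at least $\gamma/2$ per round.
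\end{lemma}
\begin{proof}
For these comparisons $\Delta_\alpha(a)\le-\gamma$. By~\eqref{eq:tail} with $\xi=\gamma/(4Mm)$, their increments are at most $-\gamma/2$. The hypothesis therefore holds again in the next round.
\end{proof}

\section{A pure equilibrium between two ordered orbits}\label{app:B}

\begin{prop}\label{prop}
There is a constant $C_0$ with the following property. For every interior $p$ and every $\delta>0$, with $q=p[\delta]$, there is a pure NE $a$ such that for all $t\ge\bigl((2+\|x(p)\|)/\min\{\delta,1\}\bigr)^{C_0}$ and all $i$,
\[
x_{(i,a_i,l)}(p^{(t)})\le-\gamma t/4\quad(l>a_i),\qquad\qquad
x_{(i,k,a_i)}(q^{(t)})\ge\gamma t/4\quad(k<a_i).
\]
\end{prop}

By Lemma~\ref{lem:order} it suffices to treat $\delta\le1$. The proof occupies the rest of this appendix.

\subsection{Amplification of the initial tilt}

Let $D_\alpha(t)$ be the derivative at $s=0$ of $x_\alpha(p[s]^{(t)})$. For $\alpha=(i,k,l)$ we have $D_\alpha(0)=l-k$. By~\eqref{eq:upd} and~\eqref{eq:der}, every $D_\alpha(t)$ is at least $1$ and is nondecreasing in $t$. Call $(\alpha,t)$ \emph{close} if $|x_\alpha(t)|\le\gamma t/4$.

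\begin{lemma}\label{lem:amp}
There are constants $c>0$ and $\kappa\in(0,1)$ such that, if $R\ge\max\{1,\|x(p)\|\}$ and $(\alpha,t)$ is close, then $D_\alpha(t)\ge c\,(t/R)^\kappa$.
\end{lemma}
\begin{proof}
Put
\[
\pi=\frac{\gamma e^{-NM}}{4M|S|},\qquad c_0=\min\{1,2\gamma\pi^{N+1}\},\qquad C_1=K\max\Bigl\{1,\frac4\gamma\ln\frac1\pi\Bigr\}.
\]
We first show that if $(\alpha,t)$ is close and $t\ge C_1R$, then there is a close pair $(\beta,\tau)$ with
\begin{equation}\label{eq:pred}
t/K\le\tau<t,\qquad D_\alpha(t)\ge D_\alpha(\tau)+c_0D_\beta(\tau).
\end{equation}
Let $\sigma=\lceil t/K\rceil\le2t/K$. By~\eqref{eq:drift} and its mirror image, each of the inequalities $\Delta_\alpha>-\gamma/2$ and $\Delta_\alpha<\gamma/2$ holds in some round of $[\sigma,t)$. Every round satisfies at least one of them. So there is $\tau\in[\sigma,t)$ such that each holds in round $\tau$ or round $\tau+1$.

On pure profiles $\gamma\le|\Delta_\alpha|\le M$. The first inequality therefore forces the event $\{a:\Delta_\alpha(a)>0\}$ to have probability at least $\gamma/(4M)$, and the second does the same for $\{a:\Delta_\alpha(a)<0\}$. One update changes the probability of a pure profile by a factor of at most $e^{NM}$. Hence there are profiles $a,a'$ with $\Delta_\alpha(a)<0<\Delta_\alpha(a')$, each of probability at least $\pi$ under $p^{(\tau)}$. Every action used in $a$ or $a'$ then has probability at least $\pi$.

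Change $a$ into $a'$ one coordinate at a time. Some step, say between actions $k<l$ of player $j$, changes $\Delta_\alpha$ by at least $2\gamma$. Let $\beta=(j,k,l)$. In~\eqref{eq:der} with $F=\Delta_\alpha$, all terms are nonnegative, and the term of $\beta$ is at least $\pi^2\cdot2\gamma\pi^{N-1}D_\beta(\tau)$. Also $|x_\beta(\tau)|\le\ln(1/\pi)\le\gamma\tau/4$. Since $D_\alpha(t)\ge D_\alpha(\tau+1)$, this proves~\eqref{eq:pred}.

Iterating backwards gives close pairs $(\alpha_0,t_0),\dots,(\alpha_r,t_r)=(\alpha,t)$, consecutive ones related by~\eqref{eq:pred}, with $t_0<C_1R$. Thus $r\ge\log_K(t/(C_1R))$. Put $G_\nu=D_{\alpha_\nu}(t_\nu)$. We claim that
\[
G_{\nu'}\ge c_0^{\,n-1}G_\nu\qquad\text{for }\nu\le\nu'.
\]
Indeed, jump from $\nu$ to the last index up to $\nu'$ carrying the same comparison, which does not decrease $G$. If this is not $\nu'$, advance by one index, which multiplies $G$ by at least $c_0$, and repeat. No comparison is met again after it is left, so there are at most $n-1$ advances.

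If $\nu<\nu'$ and $\alpha_\nu=\alpha_{\nu'}$, then~\eqref{eq:pred} and the claim give $G_{\nu'}\ge G_\nu+c_0G_{\nu'-1}\ge(1+c_0^n)G_\nu$. Some comparison occurs at least $r/n$ times. Therefore $G_r\ge c_0^{\,n-1}(1+c_0^n)^{r/n-1}$, and the lemma holds with $\kappa=\frac1n\log_K(1+c_0^n)$.
\end{proof}

\subsection{Separation at nearby times}

Let $x_\alpha(\cdot)$ and $y_\alpha(\cdot)$ be the log-ratios along the orbits of $p$ and $q=p[\delta]$, extended to real times by linear interpolation. They are $M$-Lipschitz and satisfy $x_\alpha\le y_\alpha$. A dot denotes the right derivative, so that $\dot x_\alpha(\tau)=\Delta_\alpha(p^{(\lfloor\tau\rfloor)})$. Set
\[
R=2+m+\|x(p)\|,\qquad T=\lceil(R/\delta)^{C_2}\rceil,\qquad B=T^{\kappa/8},\qquad d_0=T^{\kappa/4},\qquad \xi=e^{M-B}.
\]
Here $C_2\ge4/\kappa$ is a large constant. Since $T\ge2^{C_2}$, we may assume that $T$ exceeds any given constant not depending on $C_2$, and we do so without further comment. Note that $\|x(p[s])\|\le R\le T$ for $0\le s\le1$.

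Call a pair of real times $(\tau,t)$ \emph{separated} if, for every $\alpha$,
\[
x_\alpha(\tau)<-B\quad\text{or}\quad y_\alpha(t)>B .
\]
Call an action \emph{live} in a mixed profile if its probability is at least $\xi$. Every player has a live action.

\begin{lemma}\label{lem:sep}
(i) Every pair with $\tau,t\ge T$ and $|t-\tau|\le2d_0$ is separated.

(ii) Let $(\tau,t)$ be separated. For each player, every action live in $p^{(\lfloor\tau\rfloor)}$ is at most every action live in $q^{(\lfloor t\rfloor)}$. Moreover, for every $\alpha$,
\begin{gather}
\dot y_\alpha(t)\ge\dot x_\alpha(\tau)-4Mm\xi,\label{eq:S1}\\
\dot x_\alpha(\tau)\le-\gamma/2\quad\text{or}\quad\dot y_\alpha(t)\ge\gamma/2.\label{eq:S2}
\end{gather}
\end{lemma}
\begin{proof}
(i) Suppose that $x_\alpha(t)>-T^{\kappa/2}$ and $y_\alpha(t)<T^{\kappa/2}$ for an integer $t\ge T$. By Lemma~\ref{lem:order}, $(\alpha,t)$ is close for the orbit of every $p[s]$ with $0\le s\le\delta$. Integrating Lemma~\ref{lem:amp} over $s$ gives
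\[
y_\alpha(t)-x_\alpha(t)\ge c\,\delta\,(T/R)^\kappa\ge c\,T^{3\kappa/4}>2T^{\kappa/2},
\]
a contradiction. So at each integer time $t\ge T$, either $x_\alpha(t)\le-T^{\kappa/2}$ or $y_\alpha(t)\ge T^{\kappa/2}$. The claim follows because $T^{\kappa/2}-M(2d_0+1)>B$.

(ii) Suppose that player $i$ has $l$ live in $p^{(\lfloor\tau\rfloor)}$ and $k<l$ live in $q^{(\lfloor t\rfloor)}$. For $\alpha=(i,k,l)$ we get $x_\alpha(\tau)\ge\ln\xi-M=-B$ and similarly $y_\alpha(t)\le B$, contrary to separation. Hence some pure profile $a$ lies between the two families of live actions. By~\eqref{eq:tail} and its mirror image,
\[
\dot x_\alpha(\tau)-2Mm\xi\le\Delta_\alpha(a)\le\dot y_\alpha(t)+2Mm\xi\qquad\text{for all }\alpha.
\]
This gives~\eqref{eq:S1}. It also gives~\eqref{eq:S2}, since $|\Delta_\alpha(a)|\ge\gamma$ and $2Mm\xi\le\gamma/2$.
\end{proof}

\subsection{Separation on a long window}

\begin{lemma}\label{lem:wide}
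Let $\Lambda=K^m$. There is an integer constant $C_3$ such that, with $T_1=T^{C_3}$ and $H=\Lambda T_1$, every pair in $[T_1,H]^2$ is separated.
\end{lemma}
\begin{proof}
We treat pairs with $\tau\le t$. The other pairs follow by the mirror argument, which replaces $(x,y)$ by $(-y,-x)$.

\emph{Step 1: the accelerated clock.}
Put $Q=2K$, $\sigma_j=Q^jT$ and $I_j=[\sigma_j,\sigma_{j+1}]$ for $j\ge0$. Say that $\alpha$ is \emph{high} at time $\tau$ if $x_\alpha(\tau)>\gamma\tau/8$. Call an index $j\ge n$ \emph{free} if every comparison that is high throughout $[\sigma_{j-n},\sigma_j]$ is also high throughout $I_j$. A comparison that violates this condition at $j$ cannot violate it at $j+1,\dots,j+n$. As there are $n$ comparisons, any $n+1$ consecutive indices $j\ge n$ include a free one.

Let
\[
\theta=\frac{\gamma}{48(n+1)M(2Q)^{n+1}},\qquad\rho_0=\frac1T .
\]
We define numbers $\rho_j$ and a right-continuous step function $\rho$ on $[T,\infty)$. Call $j$ \emph{active} if it is free and $\rho_j<2\Lambda$.
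\begin{itemize}
\item If $j$ is not active, then $\rho=\rho_j$ on $[\sigma_j,\sigma_{j+1})$, and $\rho_{j+1}=\rho_j$.
\item If $j$ is active, then $\rho=\rho_j$ on $[\sigma_j,2\sigma_j)$ and $\rho=(1+2\theta)\rho_j$ on $[2\sigma_j,\sigma_{j+1})$, and $\rho_{j+1}=(1+\theta)\rho_j$.
\end{itemize}
An active index thus produces a jump $+2\theta\rho_j$ at $2\sigma_j$ and a jump $-\theta\rho_j$ at $\sigma_{j+1}$. Define
\[
d(\tau)=d_0+\int_T^\tau\rho,\qquad\varphi(\tau)=\tau+d(\tau).
\]
Then $\rho\le3\Lambda$ everywhere, $d\le d_0+Q\le2d_0$ on $I_0$, and
\begin{equation}\label{eq:rho}
\tau\rho(\tau)\le2d(\tau).
\end{equation}
On $I_0$, \eqref{eq:rho} holds because $\tau\rho(\tau)\le Q\le d_0$. For later $\tau$, the interval $[\tau/4,\tau]$ contains at most one upward jump, so $\rho\ge\frac23\rho(\tau)$ on it, which again gives~\eqref{eq:rho}.

Since free indices occur with bounded gaps, $\rho_j\ge2\Lambda$ for some $j=O(\ln T)$. So there is an integer constant $C_3$, independent of $C_2$, such that $\rho\ge2\Lambda$ on $[T^{C_3},\infty)$. There $\varphi(\tau)\ge\Lambda\tau$ by~\eqref{eq:rho}. It therefore suffices to show that every pair in
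\[
\Omega=\{(\tau,t):T\le\tau\le H,\ \tau\le t\le\varphi(\tau)\}
\]
is separated. Note that $4Mm\xi\,\varphi(H)\le1$, because $\varphi(H)$ is bounded by a polynomial in $T$.

\emph{Step 2: a first failure.}
Suppose some pair in $\Omega$ is not separated. Such pairs form a compact set, so we can choose one, $(\tau_*,t_*)$, with $\tau_*$ minimal. Fix $\alpha$ with
\[
x_\alpha(\tau_*)\ge-B,\qquad y_\alpha(t_*)\le B,
\]
and drop the subscript $\alpha$. By Lemma~\ref{lem:sep}(i), $\tau_*>\sigma_1$.

We claim that $t_*=\varphi(\tau_*)$. Otherwise, for every $\tau$ slightly below $\tau_*$, all pairs $(\tau,t)$ with $\tau_*\le t\le t_*$ lie in $\Omega$ and are separated. Taking $t=t_*$ gives $x(\tau)<-B\le x(\tau_*)$. As $x$ is piecewise linear, $\dot x(\tau)>0$. By~\eqref{eq:S2}, $y$ increases on $[\tau_*,t_*]$, so $y(\tau_*)\le B$. Then $(\tau_*,\tau_*)$ is not separated, contrary to Lemma~\ref{lem:sep}(i).

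\emph{Step 3: the last reset.}
Call an integer $\tau\in[T,\tau_*)$ a \emph{reset} if $\dot x(\tau)>-\gamma/2$ and, in addition, either $\tau<\sigma_1$ or $\alpha$ is not high at $\tau$. At a reset,
\begin{equation}\label{eq:reset}
\rho(\tau)x(\tau)\le\gamma d(\tau)/4 .
\end{equation}
Indeed, for $\tau<\sigma_1$ the left side is at most $2MQ\le\gamma d_0/4$, and otherwise we use~\eqref{eq:rho}. Induction over rounds also gives:
\begin{itemize}
\item[$(*)$] If $\alpha$ is not high at an integer $\tau\in[T,\tau_*)$ and $[\tau,\tau_*)$ contains no reset, then $\dot x\le-\gamma/2$ on $[\tau,\tau_*)$.
\end{itemize}
A reset exists. Otherwise $\dot x\le-\gamma/2$ on $[T,\sigma_1)$, so $x(\sigma_1)<-\gamma\sigma_1/4<-B$ by~\eqref{eq:drift}, and $(*)$ gives $x(\tau_*)<-B$. Let $\tau_0$ be the last reset. Then
\begin{equation}\label{eq:high}
\alpha\text{ is high at every integer in }(\tau_0,\tau_*/2].
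\end{equation}
For if it were not high at such an integer $\tau$, then $(*)$ would give $x(\tau_*)\le\gamma\tau/8-\gamma\tau/2<-B$.

\emph{Step 4: integration along the clock.}
The pairs $(\tau_0,t)$ with $\tau_0\le t\le\varphi(\tau_0)$ are separated. By~\eqref{eq:S2} and $y\ge x$,
\[
y(\varphi(\tau_0))\ge x(\tau_0)+\gamma d(\tau_0)/2 .
\]
The pairs $(\tau,\varphi(\tau))$ with $\tau_0\le\tau<\tau_*$ are also separated. By~\eqref{eq:S1},
\[
y(t_*)-y(\varphi(\tau_0))=\int_{\tau_0}^{\tau_*}(1+\rho(\tau))\,\dot y(\varphi(\tau))\,d\tau\ \ge\ \int_{\tau_0}^{\tau_*}(1+\rho(\tau))\,\dot x(\tau)\,d\tau-1 .
\]
Add these inequalities, integrate by parts, and apply~\eqref{eq:reset} at $\tau_0$. We obtain
\begin{equation}\label{eq:main}
y(t_*)\ge(1+\rho(\tau_*))\,x(\tau_*)+\frac{\gamma d(\tau_0)}4-J-1,
\qquad J=\sum_{\tau_0<\tau\le\tau_*}x(\tau)\bigl(\rho(\tau)-\rho(\tau-)\bigr).
\end{equation}

\emph{Step 5: the jumps.}
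Let $\sigma_{j_0}\le\tau_0<\sigma_{j_0+1}$. Only active indices $j\ge j_0$ with $2\sigma_j\le\tau_*$ contribute to $J$.

For $j_0\le j\le j_0+n$ we have $\rho_j\le2^n\rho(\tau_0)$, and the jumps occur no later than $Q^{n+1}\tau_0$. By~\eqref{eq:rho} and the choice of $\theta$, these indices contribute at most
\[
(n+1)\cdot3\theta\,2^n\rho(\tau_0)\cdot2MQ^{n+1}\tau_0\le\gamma d(\tau_0)/8 .
\]
Now let $j>j_0+n$ be active, with $2\sigma_j\le\tau_*$. By~\eqref{eq:high} and linear interpolation, $\alpha$ is high throughout $[\sigma_{j-n},\sigma_j]$. Since $j$ is free, $\alpha$ is high throughout $I_j$. If $\sigma_{j+1}\le\tau_*$, the two jumps of $j$ together contribute
\[
\theta\rho_j\bigl(2x(2\sigma_j)-x(\sigma_{j+1})\bigr)\le\theta\rho_j\sigma_j\,(8M-\gamma Q/8)\le0 .
\]
Otherwise $2\sigma_j\le\tau_*<\sigma_{j+1}$, which holds for at most one $j$. In that case $\alpha$ is high at $\tau_*$, and the single jump contributes at most
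\[
8\theta M\rho_j\sigma_j\le\rho_j\,\gamma\sigma_j/4\le\rho(\tau_*)\,x(\tau_*).
\]
Altogether $J\le\gamma d(\tau_0)/8+\rho(\tau_*)\max\{x(\tau_*),0\}$. Substituting in~\eqref{eq:main} gives
\[
y(t_*)\ge-(1+3\Lambda)B+\gamma d_0/8-1>B,
\]
since $d_0=B^2$. This contradicts the choice of $\alpha$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

For $0\le r\le m$, let $W_r$ be the set of integers in $[K^rT_1,H]$. Let $\underline a^r_i$ be the largest action of player $i$ that is live in $p^{(t)}$ for some $t\in W_r$. Let $\overline a^r_i$ be the smallest one that is live in $q^{(t)}$ for some $t\in W_r$. By Lemmas~\ref{lem:sep}(ii) and~\ref{lem:wide}, the boxes
\[
A_r=\{a\in S:\underline a^r\le a\le\overline a^r\}
\]
are nonempty. They grow with $r$, and the sum of their side lengths is at most $m-N$. Hence $A_r=A_{r+1}$ for some $r<m$.

As there are no ties, each pure profile $a$ has a unique profile $\mathrm{BR}(a)$ of best responses. By supermodularity, $\mathrm{BR}$ is nondecreasing. Let $a\in A_r$, $k=\mathrm{BR}_i(a)$ and $l>k$. By~\eqref{eq:tail}, $\Delta_{(i,k,l)}(p^{(t)})\le-\gamma/2$ for $t\in W_r$. By~\eqref{eq:drift},
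\begin{equation}\label{eq:end}
x_{(i,k,l)}(t)<-\gamma t/4<\ln\xi\qquad(t\in W_{r+1}).
\end{equation}
So $l$ is not live in $p^{(t)}$ for any $t\in W_{r+1}$, which shows that $\underline a^{r+1}\le\mathrm{BR}(a)$. The mirror argument gives $\mathrm{BR}(a)\le\overline a^{r+1}$. Thus $\mathrm{BR}$ maps $A_r$ into $A_{r+1}=A_r$.

Iterating $\mathrm{BR}$ from $\underline a^r$ gives a nondecreasing sequence, which ends at a pure NE $a\in A_r$. For this $a$, inequality~\eqref{eq:end} and its mirror image give the required bounds at $t=H$. Lemma~\ref{lem:trap} and its mirror image extend them to all $t\ge H$. Finally, $H=\Lambda T^{C_3}\le\bigl((2+\|x(p)\|)/\delta\bigr)^{C_0}$ for a constant $C_0$. \qed

\section{Proof of Theorem 1 (Parts I and II)}\label{app:C}

For $p\notin E$, let $a^*(p)$ be the limit of its orbit. By Lemma~\ref{lem:trap}, its mirror image and continuity of the update, the complement of $E$ is open and $a^*$ is locally constant on it. By Lemma~\ref{lem:order}, $a^*$ is nondecreasing in $x(p)$.

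\paragraph{Each line meets $E$ at most $h$ times.}
Suppose that $p[v_1],\dots,p[v_{h+1}]\in E$ with $v_1<\dots<v_{h+1}$. Choose $v_0<v_1$ and $v_{h+2}>v_{h+1}$. For $0\le r\le h+1$, let $a^r$ be the NE that Proposition~\ref{prop} gives for $p[v_r]$ and $p[v_{r+1}]$. For $1\le r\le h+1$, along the orbit of $p[v_r]$ the probability of $\{a:a^{r-1}\le a\le a^r\}$ tends to $1$. Hence $a^{r-1}\le a^r$, and equality is impossible because $p[v_r]\in E$. The chain $a^0<\dots<a^{h+1}$ contradicts the definition of $h$.

\paragraph{The hypersurfaces.}
The \emph{rank} of a pure NE $a$ is the largest $r$ for which there is a chain of pure NEs $a^0<\dots<a^r=a$. Rank is strictly increasing along chains. The least NE has rank $0$ and the greatest has rank $h$. By Lemma~\ref{lem:trap} and its mirror image, $a^*(p[s])$ is the least NE for all sufficiently negative $s$, and the greatest for all sufficiently large $s$. So for $1\le r\le h$ the number
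\[
s_r(p)=\inf\{s:\ p[s]\notin E\text{ and }a^*(p[s])\text{ has rank at least }r\}
\]
is finite. Since $a^*$ is locally constant on an open set, $p[s_r(p)]\in E$.

Conversely, let $p[s]\in E$. On the line of tilts, $a^*$ is constant just to the left of $s$ and constant just to the right. If the two values were equal, Lemma~\ref{lem:order} would force the orbit of $p[s]$ to converge to the same NE. So the rank jumps at $s$, and $s=s_r(p)$ for some $r$.

If $\|x(p)-x(q)\|\le v$, then $x(q[s+v])\ge x(p[s])$ for all $s$. As each line meets $E$ finitely often, this gives $s_r(q)\le s_r(p)+v$. Thus $s_r$ is $1$-Lipschitz. Over any hyperplane transverse to the tilt direction, $E$ is the union of the graphs of $s_1,\dots,s_h$. This proves Part~I.

\paragraph{The rate.}
Let $p$ and $\delta$ be as in Part~II. No $p[s]$ with $|s|<\delta$ lies in $E$, so all of them have the limit $a=a^*(p)$. Apply Proposition~\ref{prop} to the pair $p[-\delta/2],\,p$ and to the pair $p,\,p[\delta/2]$. In each case the resulting NE lies between the limits of the two orbits, so it equals $a$. The first application gives $p^{(t)}_{i,k}\le e^{-\gamma t/4}$ for $k<a_i$, and the second gives it for $k>a_i$. Since $\|x(p[-\delta/2])\|\le\|x(p)\|+m$, both hold from the stated time on if $C$ is large enough. \qed

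\section{Proof of Theorem 1 (Part III)}

Write $z_i=p_{i,2}$ and $\logit z=\ln\frac z{1-z}$. Any limit of an interior orbit is a NE, because by~\eqref{eq:upd} an action that is strictly inferior at the limit has probability tending to zero.

\paragraph{Case (a).}
Say $\epsilon_{1,1}\epsilon_{1,2}\ge0$. The increments of $\logit z_1$ are then all nonnegative or all nonpositive, so $z_1$ is monotone in time. The increment of $\logit z_2$ is an affine function of $z_1$, so it is monotone in time, and $z_2$ is eventually monotone. Hence the orbit converges.

If one player is not indifferent at the limit, her log-ratio diverges linearly, and her strategy converges exponentially. The other player's increments then converge exponentially. If their limit is nonzero, her log-ratio also diverges linearly. If it is zero, her log-ratio converges exponentially. This proves (a).

\medskip
In the remaining cases put
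\[
c_i=\eta_i(\epsilon_{i,1}-\epsilon_{i,2}),\qquad v_i=z_i^*(1-z_i^*),\qquad w_i=\logit z_i-\logit z_i^*,
\]
where $z_j^*=\epsilon_{i,1}/(\epsilon_{i,1}-\epsilon_{i,2})$ for $j\neq i$ describes $p^*$. Then $\mu=c_1c_2v_1v_2$, and one round of EW is
\begin{equation}\label{eq:22}
w_1'=w_1+c_1(z_2-z_2^*),\qquad w_2'=w_2+c_2(z_1-z_1^*).
\end{equation}
Exchanging the actions of one player changes the signs of both $c_1$ and $c_2$. So when $\mu>0$ we may assume $c_1,c_2>0$.

\paragraph{Orbits of period two, and case (c).}
Let $\mu>0$. By~\eqref{eq:22}, an orbit of period two averages to $z^*$. It therefore alternates between $(z_1^*+e_1,z_2^*-e_2)$ and $(z_1^*-e_1,z_2^*+e_2)$ for some $e_1,e_2$. Such a pair of points is an orbit exactly when
\begin{equation}\label{eq:per}
\Psi_1(e_1)=c_1e_2,\qquad\Psi_2(e_2)=c_2e_1,
\end{equation}
where
\[
\Psi_i(e)=\logit(z_i^*+e)-\logit(z_i^*-e)=2\artanh\frac e{z_i^*}+2\artanh\frac e{1-z_i^*}.
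\]
Each $\Psi_i$ is an odd increasing bijection from a bounded interval onto $\R$. It satisfies $\Psi_i'(0)=2/v_i$ and $\Psi_i(e)/e>2/v_i$ for $e\ne0$. A nonzero solution of~\eqref{eq:per} has $e_1e_2\ne0$, and multiplying the two equations gives $\mu>4$.

Conversely, if $\mu>4$, the bounded continuous function $e\mapsto\Psi_1^{-1}\bigl(c_1\Psi_2^{-1}(c_2e)\bigr)$ vanishes at $0$ with slope $\mu/4>1$. It has a positive fixed point, which gives a nonzero solution of~\eqref{eq:per}. This proves (c).

\paragraph{Case (b).}
The game satisfies Assumption~\ref{as} with $h=1$, so Part~II covers all orbits outside $E$. The tilt direction is $(1,1)$. By Part~I, the coordinate $\omega=w_1-w_2$ is a homeomorphism from $E$ onto $\R$. Since $E$ is forward invariant, EW induces a continuous map $F:\R\to\R$ in this coordinate.

The origin $w=0$ is fixed and lies in $E$. If $w_1,w_2\ge0$ are not both zero, then by~\eqref{eq:22} both tend to $+\infty$, and the case $w_1,w_2\le0$ is similar. So $w_1w_2<0$ on $E\setminus\{0\}$. It follows that for $\omega\ne0$ the increment $F(\omega)-\omega$ has the sign opposite to $\omega$ and has size at most $c_1+c_2$. Thus $0$ is the only fixed point of $F$, and $F$ maps $[-A,A]$ into itself for every $A\ge c_1+c_2$.

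Coppel's theorem~\cite{Cop} states that if a continuous self-map of a compact interval has no point of least period two, then every orbit converges to a fixed point. We showed above that there is no such point when $\mu\le4$. Hence every orbit in $E$ converges to $p^*$.

For the rate, put $\zeta=\sqrt{c_2v_1}\,w_1-\sqrt{c_1v_2}\,w_2$. On $E$ we have $w_1w_2\le0$, so $|\zeta|$ is comparable to $\|w\|$. Linearizing~\eqref{eq:22} gives $\zeta'=(1-\sqrt\mu)\,\zeta+O(\zeta^2)$ on $E$. Convergence is therefore exponential when $0<\mu<4$.

\paragraph{Case (d).}
Here $c_1c_2<0$, and $p^*$ is the only NE. Following~\cite{BP}, regard $z_i$ as a function of $w_i$ and let
\[
\Phi(w)=|c_2|\int_0^{w_1}(z_1-z_1^*)+|c_1|\int_0^{w_2}(z_2-z_2^*).
\]
This function is convex, vanishes at $0$ and is positive elsewhere. Its gradient is orthogonal to the step in~\eqref{eq:22}, so $\Phi$ never decreases along an orbit. No orbit with $w\ne0$ can therefore converge to $p^*$. \qed

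\section{Proof of Theorem 1 (Part IV)}

The players are $X_k,U_k,V_k$ for $k\in\mathbb Z/4$. Each has actions $\{0,1\}$, and we use the same letters for the actions chosen. Action $0$ pays zero. Action $1$ pays
\[
X_k-1\ \text{ to }U_k,\qquad X_k\ \text{ to }V_k,\qquad U_k+V_k-1\ \text{ to }X_{k+1}.
\]
The game is supermodular. Denote the log-ratios of $X_k$, $U_k$ and $V_k$ by $x_k$, $-A_k$ and $B_k$, and let $\psi(v)=1/(1+e^v)$. With unit step sizes, one round of EW is
\[
A_k'=A_k+\psi(x_k),\qquad B_k'=B_k+1-\psi(x_k),\qquad x_{k+1}'=x_{k+1}+\psi(A_k)-\psi(B_k).
\]
These equations are invariant under $(x,A,B)\mapsto(-x,B,A)$. We take all $A_k(0),B_k(0)\in(0,1)$.

Say that $x_k$ \emph{has a $(b,L)$-pulse} if $L\ge e^{20b}$ and $x_k(t)\ge\min\{t/b,20b\}$ for all integers $t\in[b,L]$.

\begin{lemma}\label{lem:pulse}
Let $b$ be sufficiently large. If $x_k$ has a $(b,L)$-pulse and $|x_{k+1}(0)|\le e^b$, then $x_{k+1}$ has an $(e^{6b},e^{L/3})$-pulse. The same holds for $-x_k$ and $-x_{k+1}$.
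\end{lemma}
\begin{proof}
The new parameters are admissible, because $L/3\ge e^{20b}/3\ge20e^{6b}$. For $t\le e^{20b}$, the bound $\psi(v)\le e^{-v}$ gives
\[
A_k(t)\le1+(b+1)+\sum_{\tau\ge b}e^{-\tau/b}+te^{-20b}\le3b .
\]
Since $A_k(t)+B_k(t)\ge t$, we have $B_k(t)\ge4b$ for $7b\le t\le e^{20b}$. In these rounds $x_{k+1}$ increases by at least $\psi(3b)-\psi(4b)\ge e^{-4b}$. Its increments are always at least $-1$. So for $e^{6b}\le t\le e^{20b}$,
\[
x_{k+1}(t)\ge-e^b-8b+(t-8b)e^{-4b}\ge te^{-6b}+1 .
\]
In particular $x_{k+1}(\lfloor e^{20b}\rfloor)\ge20e^{6b}+1$. It remains to show that $x_{k+1}$ loses at most $1$ between that round and time $e^{L/3}$.

On $[b,L]$ we have $x_k\ge0$, so $B_k-A_k$ is nondecreasing there. Hence the increments of $x_{k+1}$ are nonnegative in all rounds of $[7b,L]$. For $t>L$ we have $B_k(t)\ge(L-b-1)/2\ge L/3$, so the increments are at least $-e^{-L/3}$. The total loss by time $e^{L/3}$ is at most $1$, as required. The last assertion follows by symmetry.
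\end{proof}

Fix a large $b_0$, and put $L_0=e^{20b_0}$, $b_{j+1}=e^{6b_j}$ and $L_{j+1}=e^{L_j/3}$. Consider the open set of initializations with
\[
A_k(0),B_k(0)\in(0,1),\qquad x_0(0),\,-x_2(0)\in(2L_0,3L_0),\qquad x_1(0),\,x_3(0)\in(-1,1).
\]
All increments have size at most $1$, so $x_0$ and $-x_2$ have $(b_0,L_0)$-pulses. Lemma~\ref{lem:pulse} applies to both, since $|x_1(0)|,|x_3(0)|<1$. It applies at every later stage too, since $e^{b_j}\ge3L_0$ for $j\ge1$. By induction, $x_j$ and $-x_{j+2}$ have $(b_j,L_j)$-pulses for every $j\ge0$, with player indices taken modulo $4$.

Thus $x_0(\lceil b_j\rceil)\ge1$ for $j\equiv0$ and $x_0(\lceil b_j\rceil)\le-1$ for $j\equiv2\pmod4$. The strategy of player $X_0$ does not converge. \qed

\end{document}
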